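# An uncertainty relation for information fluctuations in stationary Markov dynamics and its large-information converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy system gradually loses the information it holds about a signal, and the amount that remains differs between trajectories. We ask how much dissipation is needed to make this amount reproducible. For stationary overdamped Langevin dynamics on compact spaces and for finite jump processes, we split the pointwise mutual information, at all lags, into three uncorrelated parts. One part is a timing error, which bounds the covariance of information from below in terms of its mean and the entropy production rate. Our main result is the converse. Let the mean, the covariance and the dissipation grow in proportion, with no restriction on the number of degrees of freedom or on the state dependence of the noise. Then the bound is the only constraint: every smooth, positive, strictly decreasing mean and every continuous covariance that obey it are realized by Langevin systems with a suitable signal. This gives the exact minimal dissipation for prescribed information fluctuations. We also treat the case in which the signal is the system's own initial state and information is lost at a steady rate $h$. In the same limit, the least variance at lag $\tau$ and entropy production rate $\Sigma$ is $2h^2\tau/(h+\Sigma)$.

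---

The performance of a biochemical or physical information processor is usually summarized by a mutual information [1]. This is an average, whereas the device operates along one trajectory at a time. For currents, the price of reproducibility is set by the thermodynamic uncertainty relation [2,3]. For information, the question was recently raised by Nicoletti and Busiello [4]. They expanded, to first order in the lag, the variance of the pointwise mutual information (pMI) between successive states of a Langevin system. They proposed that dissipation acts on the fluctuations of information rather than on its mean, and asked what happens for jump processes, for signals and responses, and under a limited energy budget.

Their expansion does not fix a cost. Its first-order term combines entropy production and traffic into the Fisher information of the steady state, which has the same value for the equilibrium system with the same steady state and noise. It thus remains to decide which information statistics require dissipation, and how much.

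Here we answer this question for the mean and covariance of the pMI, in the limit of large information. We first derive a lower bound on the covariance that holds at all lags (Theorem 1). We then show that, when the device and its signal can be designed freely, all sufficiently regular statistics allowed by the bound occur (Theorem 2). For the predictability studied in Ref. [4], the signal is no longer free. A different construction gives the exact optimum in that case, provided information is lost at a steady rate (Theorem 3).

The lower bound builds on known ideas. Its proof uses a time-weighted version of the martingale with which Dieball and Godec [5] derived the transient uncertainty relations [6–8]. A weaker single-lag bound follows, after conditioning on the signal, from time–information relations [9,10] and the bound of Ref. [11] on temporal Fisher information. An equilibrium, long-time counterpart is Ledrappier's variance bound for Brownian motion in negative curvature [12]. Other aspects of information variance are studied in Refs. [13,14]. To our knowledge, the two converse theorems have no counterpart in this literature.

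## I. Information retained along a trajectory

By a *system* we mean a stationary Markov process $x_t$, with stationary density $\pi$, of one of two types.

The first is an overdamped Langevin dynamics on a compact connected manifold without boundary, such as a torus. Its coefficients are smooth, and its diffusion matrix $D(x)$ is positive definite. The generator and the entropy production rate are

$$
\mathcal Lf=\pi^{-1}\nabla\cdot(\pi D\nabla f)+v\cdot\nabla f,\qquad \Sigma=\langle v\cdot D^{-1}v\rangle, \tag{1}
$$

where $\nabla\cdot(\pi v)=0$.

The second is an irreducible jump process on a finite set, with rates $W(x,y)$ that are positive exactly when $W(y,x)$ is. In this case

$$\Sigma=\sum_{x\neq y}\pi(x)W(x,y)\log\frac{\pi(x)W(x,y)}{\pi(y)W(y,x)},$$

and the dynamical activity is $\mathcal A=\sum_{x\ne y}\pi(x)W(x,y)$. All such sums run over allowed transitions.

A *signal* is a random variable $Z$ that is not independent of $x_0$, and on which the later trajectory depends only through $x_0$. It may be a subset of the initial coordinates, a noisy reading of them, or a feature of the past. The information that a trajectory retains about $Z$ is the pMI

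$$
i_t=\log k_t(Z,x_t),\qquad k_t(z,x)=\frac{p(x_t=x\mid Z=z)}{\pi(x)}. \tag{2}
$$

The choice $Z=x_0$ gives the predictability of Ref. [4]. We write

$$
I_t=\langle i_t\rangle,\qquad h_t=-\dot I_t,\qquad C(s,t)=\operatorname{Cov}(i_s,i_t),\qquad \mathcal F_t=C(t,t). \tag{3}
$$

The rate of information loss $h_t$ is strictly positive for $t>0$ (see Methods).

## II. The thermodynamic component of information fluctuations

### A. Exact decomposition at finite lag

To an observer who knows $Z$, the system appears to relax toward its steady state. The average entropy production rate of this relaxation is $\Sigma+h_t$, an instance of the splitting into adiabatic and nonadiabatic parts [15]. For Langevin systems we set $\sigma_t=\Sigma+h_t$. For jump processes we use the conditional fluxes $\phi_{xy}=\pi(x)k_t(Z,x)W(x,y)$ and set

$$
\sigma_t=\Big\langle\sum_{x\ne y}\frac{(\phi_{xy}-\phi_{yx})^2}{\phi_{xy}+\phi_{yx}}\Big\rangle\le\min\{\Sigma+h_t,\;2\mathcal A\}. \tag{4}
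$$

**Theorem 1.** *For every system and signal there is a centered martingale $\vartheta_t$, with variance $\Theta_t=2\int_0^t dr/\sigma_r$, such that*

$$
i_t=\langle i_t\mid Z\rangle-h_t\vartheta_t+\eta_t , \tag{5}
$$

*where the three terms are mutually uncorrelated at all pairs of positive times. In particular,*

$$
\mathcal F_\tau=\operatorname{Var}\langle i_\tau\mid Z\rangle+h_\tau^2\,\Theta_\tau+\langle\eta_\tau^2\rangle . \tag{6}
$$

*Moreover, the kernel $C-\mathcal K_\Sigma$ is positive semidefinite, where*

$$
\mathcal K_\Sigma(s,t)=2h_sh_t\int_0^{\min(s,t)}\frac{dr}{\Sigma+h_r}. \tag{7}
$$

The first term in Eq. (5) records that some values of the signal are more informative than others. The second is the first-order effect of reading the mean curve at the wrong time, $t+\vartheta_t$. The third is the remainder. Keeping only the timing error gives an uncertainty relation for information,

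$$
\mathcal F_\tau\;\ge\;2h_\tau^2\int_0^\tau\frac{dt}{\Sigma+h_t}. \tag{8}
$$

For jump processes, Eq. (4) also gives the kinetic bound $\mathcal F_\tau\ge h_\tau^2\tau/\mathcal A$. Theorem 1 extends to $\mathbb R^N$ under the finiteness assumptions stated in Methods.

### B. The equilibrium floor

At equilibrium the mean curve alone imposes the floor $\mathcal F_\tau\ge\mathcal K_0(\tau,\tau)$. If $h_t$ is constant, the variance is at least twice the information lost. A smaller variance certifies dissipation. This is so even for $Z=x_0$, where the law of $i_\tau$ is unchanged by time reversal.

For an $N$-dimensional diffusion with $Z=x_0$, the short-time mean found in Ref. [4] corresponds to $h_t\simeq N/(2t)$. The right-hand side of Eq. (8) then tends to $N/2$. The noise contribution of that work is therefore the short-time value of the timing error.

Linear systems can already break the equilibrium floor at finite lags. Consider the cascade

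$$dx^1=-x^1dt+dB^1,\qquad dx^{j+1}=(x^j-x^{j+1})\,dt+\epsilon\,dB^{j+1},\qquad 1\le j<N,$$

with independent Brownian motions $B^j$ and $Z=x_0$. For Gaussian variables, $\mathcal F_\tau$ is the sum of the squared canonical correlations, so $\mathcal F_\tau\le N$. At $\epsilon=0$, the conditional covariance of $x_t$ has an analytic determinant of leading order $t^{N^2}$. Hence $th_t\to N^2/2$, and $\mathcal K_0(\tau,\tau)\to N^2/2$ as $\tau\to0$. By Fatou's lemma, the floor is violated for every $N\ge3$ if we choose first $\tau$ and then $\epsilon>0$ small.

### C. Signals and responses

The same timing error limits any response $y_t$ that is a function of $x_t$. Let $j_t$ be the pMI between $Z$ and $y_t$, and let $J_t$ be its mean. If $Z$ is discrete with finite entropy $S_Z$, then (see Methods)

$$
\operatorname{Var}(j_\tau)\;\ge\;\dot J_\tau^{\,2}\,\Theta_\tau\;\ge\;\frac{2\tau^2\dot J_\tau^{\,2}}{\Sigma\tau+S_Z-J_\tau}. \tag{9}
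$$

Here $\dot J_\tau$ may be positive, so the bound also applies while a response is acquiring information. Apart from $\Sigma$, its outer terms involve only the joint statistics of signal and response.

## III. The minimal cost of reliable information

### A. The uncertainty relation is the only constraint

Equation (8) could be far from optimal. The pMI is determined by the dynamics and the signal, so it cannot be tuned separately to saturate an inequality, as a current can. Further thermodynamic constraints might also exist. We now exclude both possibilities in the limit of large information.

Mean, covariance and dissipation all add over independent systems, so it is natural to scale them together. Fix a time window $[0,T]$. We call a pair $(I,C)$ *realizable at dissipation $\Sigma$* if there are systems with signals, indexed by numbers $n\to\infty$, such that

$$
I^{(n)}_t/n\to I_t,\qquad C^{(n)}(s,t)/n\to C(s,t),\qquad \Sigma^{(n)}\le n\Sigma . \tag{10}
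$$

Convergence is required uniformly for times in compact subsets of $(0,T]$. The number of degrees of freedom is unrestricted, and $\Sigma^{(n)}$ is the entropy production rate of the whole system.

**Theorem 2.** *Let $I$ be smooth and positive on $[0,T]$, with $h=-\dot I>0$. Let $C$ be continuous and symmetric on $[0,T]^2$, and let $\Sigma\ge0$. Then $(I,C)$ is realizable at dissipation $\Sigma$ if and only if $C-\mathcal K_\Sigma$ is positive semidefinite. Langevin systems on tori, with state-dependent noise, suffice.*

This is our main result. Within its scaling limit and class of curves, it has three consequences.

First, every mean curve is realizable at equilibrium. The mean information cannot certify dissipation, even when it is known over the whole window.

Second, the least dissipation compatible with a pair $(I,C)$ is the smallest $\Sigma$ for which $C-\mathcal K_\Sigma$ is positive semidefinite. No inference based on these two limiting moments can establish more.

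Third, a target variance $\mathcal F>0$ at lag $\tau$ costs nothing if $\mathcal F\ge\mathcal K_0(\tau,\tau)$. Below this threshold, its cost is the unique solution of $\mathcal K_\Sigma(\tau,\tau)=\mathcal F$. For constant $h$,

$$
\Sigma_{\min}=\max\Big\{0,\;\frac{2h^2\tau}{\mathcal F}-h\Big\}. \tag{11}
$$

The optimal device consists of many identical units, each containing two clocks. One clock is a coordinate that slides down a potential shaped like $I$, with timing noise proportional to $1/h$. The other is a phase driven by a motor, with timing noise proportional to $1/\Sigma$. Locking them together with the right weights reduces the noise to $1/(h+\Sigma)$. A single motor drives all units, so the cost does not grow with their number. The signal is the label of a unit that a thermal fluctuation has placed at the top of the potential.

### B. Predictability of the full state

This device is not designed for $Z=x_0$, because the full state also carries information about all the other units. The bound is nevertheless optimal for $Z=x_0$ when information is lost at a steady rate.

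**Theorem 3.** *Fix $h>0$, $\Sigma\ge0$ and $\tau>0$. Consider sequences of systems with $Z=x_0$ such that, as $n\to\infty$,*

$$\Sigma^{(n)}/n\to\Sigma,\qquad \big(I^{(n)}_s-I^{(n)}_t\big)/n\to h\,(t-s)\quad\text{for all }s,t>0 .$$

*The minimum over all such sequences is*

$$
\min\;\liminf_{n\to\infty}\frac{\mathcal F^{(n)}_\tau}{n}=\frac{2h^2\tau}{h+\Sigma}. \tag{12}
$$

*It is attained by Langevin systems on compact manifolds, which are at equilibrium when $\Sigma=0$.*

The optimal variance per unit of lost information is thus $2h/(h+\Sigma)$, at any distance from equilibrium. It is attained by a self-propelled particle in a negatively curved space of high dimension, whose diffusivity along its heading is half its transverse diffusivity. Curvature supplies the locking mechanism: seen from any distant starting point, the heading settles at a fixed angle to the outward direction.

## IV. Discussions

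Theorem 2 makes the asymmetry proposed in Ref. [4] precise at finite lags. In the large-information limit, a mean curve requires no dissipation, and neither do fluctuations above the equilibrium floor. Going below the floor has a cost, which is fixed by the kernel in Eq. (7). The loss of information and the steady dissipation enter this kernel through their sum, because both can be used to keep time.

The converse theorems have definite limitations. They are asymptotic, and they use many degrees of freedom and state-dependent noise. Small systems, or systems with a prescribed architecture, may obey stronger bounds. For $Z=x_0$ and a nonconstant rate $h_t$, we have proved Eq. (8) but not its optimality. Time-dependent driving and variables that are odd under time reversal are outside our setting.

Equation (9) is the form best suited to experiments, since it requires no access to hidden coordinates. It would be useful to learn how closely chemical networks of moderate size can approach it.

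## V. Methods

### A. The timing martingale

We prove Theorem 1 and Eq. (9). On compact intervals of positive times, $k_t$ is bounded above and away from zero, and its derivatives are bounded, uniformly in $z$. Normalization gives $\langle\partial_t\log k_t\rangle=0$, so $\dot I_t=\langle\mathcal L\log k_t\rangle$. Martingales refer to the filtration generated by $Z$ and the trajectory.

*Langevin systems.* Put $\nu_t=v-D\nabla\log k_t$. Integration by parts gives $\langle\mathcal Lf\rangle=\langle\nu_t\cdot\nabla f\rangle$ for smooth functions $f$ evaluated at $(Z,x_t)$. Since $\int\pi v\cdot\nabla k_t\,dx=0$, we obtain

$$
h_t=\langle\nabla\log k_t\cdot D\nabla\log k_t\rangle,\qquad \langle\nu_t\cdot D^{-1}\nu_t\rangle=\Sigma+h_t=\sigma_t. \tag{13}
$$

Let $d\xi_t$ be the Itô noise increment of $x_t$, with covariance $2D\,dt$. Define

$$d\vartheta_t=\sigma_t^{-1}\,\nu_t\cdot D^{-1}d\xi_t .$$

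*Jump processes.* The average of $\phi_{xy}$ over $Z$ is the stationary flux. Therefore

$$h_t=\Big\langle\sum_{x\ne y}\phi_{xy}\log\frac{k_t(Z,x)}{k_t(Z,y)}\Big\rangle,\qquad \Sigma+h_t=\frac12\Big\langle\sum_{x\ne y}(\phi_{xy}-\phi_{yx})\log\frac{\phi_{xy}}{\phi_{yx}}\Big\rangle .$$

The inequalities $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ and $|a-b|\le a+b$ give the bound in Eq. (4). With $N_{xy}$ counting jumps from $x$ to $y$, define

$$d\vartheta_t=\frac{2}{\sigma_t}\sum_{x\neq y}\frac{\phi_{xy}-\phi_{yx}}{\phi_{xy}+\phi_{yx}}\,\big[dN_{xy}-\mathbf 1_{\{x_t=x\}}W(x,y)\,dt\big].$$

In both cases, $h_t=0$ forces $k_t\equiv1$. For jumps, this follows from stationarity and the equality case of $a\log(a/b)\ge a-b$. The semigroup is analytic in time, so $k_s\equiv1$ would then hold for all $s>0$, and $Z$ would be independent of $x_0$. Thus $h_t>0$. Also $\sigma_t>0$, since otherwise all conditional currents, and with them $h_t$, would vanish.

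*The covariance identity.* Both definitions have the following two properties, by direct computation:

1. The variance of $\vartheta_t$ grows at rate $2/\sigma_t$.
2. Its mean covariation with the martingale part of $f(Z,x_t)$ grows at rate $(2/\sigma_t)\langle\mathcal Lf\rangle$.

For jumps, both follow by pairing the terms $(x,y)$ and $(y,x)$.

Start $\vartheta$ from zero at a time $\delta>0$. Let $g(z,x)$ be bounded and measurable, and put $f_r=e^{(t-r)\mathcal L}g$ for $r<t$. Then $f_r(Z,x_r)$ is a martingale with terminal value $g(Z,x_t)$. Because $\mathcal L$ commutes with its semigroup, $\langle\mathcal Lf_r(Z,x_r)\rangle=\partial_t\langle g(Z,x_t)\rangle$ for every $r$. Integrating the covariation gives

$$
\operatorname{Cov}\big(g(Z,x_t),\vartheta_s\big)=\partial_t\langle g(Z,x_t)\rangle\int_\delta^{\min(s,t)}\frac{2\,dr}{\sigma_r} \tag{14}
$$

for $\delta\le s<t$. The identity extends to $s=t$ by continuity, and to $s>t$ by the martingale property.

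Now take $g=\log k_t$, held fixed under the derivative. The prefactor in Eq. (14) is $-h_t$, and the Cauchy–Schwarz inequality gives $h_t^2\int_\delta^t2\,dr/\sigma_r\le\mathcal F_t<\infty$. We may therefore let $\delta\to0$ in mean square, obtaining

$$\operatorname{Cov}(i_t,\vartheta_s)=-h_t\,\Theta_{\min(s,t)}.$$

Define $\eta_t$ by Eq. (5). Since $\langle\vartheta_s\vartheta_t\rangle=\Theta_{\min(s,t)}$, the variable $\eta_t$ is uncorrelated with every $\vartheta_s$. Both processes have zero conditional mean given $Z$, so both are uncorrelated with functions of $Z$. This proves Eqs. (5) and (6).

The kernel $h_sh_t\int_0^{\min(s,t)}\psi_r\,dr$ is positive semidefinite whenever $\psi\ge0$. Hence $\sigma_r\le\Sigma+h_r$ gives the last claim of Theorem 1. ∎

For Eq. (9), apply Eq. (14) with $s=t=\tau$ to the function $g$ for which $g(Z,x_\tau)=j_\tau$. The prefactor is $\dot J_\tau$, again by normalization, and Cauchy–Schwarz gives the first inequality. The second follows from $\Theta_\tau\ge2\tau^2/\int_0^\tau\sigma_t\,dt$ and $\int_0^\tau h_t\,dt\le S_Z-I_\tau\le S_Z-J_\tau$.

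*Unbounded state space.* On $\mathbb R^N$, suppose that $D$ is constant, the force is smooth and globally Lipschitz, and $\Sigma$ and $\mathcal F_t$ are finite. Define $h_t$ by Eq. (13), and assume that it is finite, positive and continuous for $t>0$. In the Gaussian example of Sec. II B it equals $-\dot I_t$.

Let $g$ be smooth and compactly supported in $x$, with support and $C^2$ bounds uniform in $z$. Then $\nabla f_r$ and $\mathcal Lf_r$ are bounded, and a spatial cutoff justifies the integration by parts. Equation (14) follows, with prefactor $\langle\nu_t\cdot\nabla g\rangle$. Both sides are continuous in the norm $\langle g^2+|\nabla g|^2\rangle^{1/2}$, so cutoffs in $x$ and $z$ extend the identity to $g=\log k_t$. The cross term $\langle v\cdot\nabla\log k_t\rangle$ vanishes because $k_t(Z,x)$ averages to one over $Z$. The rest of the proof is unchanged.

### B. Necessity in Theorem 2

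Let $c$ and $\psi$ be continuous with compact support in $(0,T]$. Put $b^{(n)}_r=\int_r^Tc_th^{(n)}_t\,dt$. Theorem 1 and completion of the square give

$$
\iint c_sc_t\,C^{(n)}(s,t)\,ds\,dt\;\ge\;\int_0^T\frac{2\,(b^{(n)}_r)^2}{n\Sigma+h^{(n)}_r}\,dr\;\ge\;\int_0^T\Big[4\psi_rb^{(n)}_r-2\psi_r^2\big(n\Sigma+h^{(n)}_r\big)\Big]dr .
$$

The last expression is affine in $h^{(n)}$. By Eq. (10), the positive measures $h^{(n)}_t\,dt/n$ converge weakly to $h_t\,dt$ on each interval $[\delta,T]$. We may thus divide by $n$ and pass to the limit.

Finally, let $\psi_r$ approach $(\Sigma+h_r)^{-1}\int_r^Tc_th_t\,dt$ in $L^2$. This gives $\iint c_sc_t\,(C-\mathcal K_\Sigma)\,ds\,dt\ge0$. The kernels are continuous, so $C-\mathcal K_\Sigma$ is positive semidefinite.

### C. Sufficiency in Theorem 2: a unit with two clocks

For fixed $I$ and $\Sigma$, the realizable covariances are closed under uniform limits, by a diagonal argument. By Mercer's theorem, a continuous positive semidefinite kernel is a uniform limit of finite sums $\sum_{l\le L}g_l(s)g_l(t)$, and we may take the $g_l$ smooth. Listing the functions $\pm\sqrt L\,g_l$ as $G_1,\dots,G_\Omega$, it suffices to treat

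$$
C(s,t)=\mathcal K_\Sigma(s,t)+\frac1\Omega\sum_{\omega}G_\omega(s)G_\omega(t),\qquad\sum_\omega G_\omega=0. \tag{15}
$$

Assume first that $\Sigma>0$.

*Definition of the unit.* Extend $I$ and $G_\omega$ smoothly to $[-\delta,T+\delta]$, keeping $I$ and $h$ positive. The unit has coordinates $(p,q)$ on a square torus whose side is a large multiple of $2\pi$. On the $q$-circle choose $\Omega$ disjoint arcs $[q_\omega-\delta,\,q_\omega+T+\delta]$, which we call tracks. Choose smooth periodic functions $u\ge0$, $g$ and $\bar h>0$ that satisfy, on the tracks,

$$u(q_\omega+t)=I_t,\qquad g(q_\omega+t)=G_\omega(t),\qquad \bar h(q_\omega+t)=h_t .$$

We also require that $u$ vanish on some arc and that the support of $g$ lie in $\{u>0\}$. For a gain $\Lambda>0$, define

$$U=nu+\sqrt n\,g,\qquad \mu=n\bar h-\sqrt n\,g',\qquad w=\frac{\bar h}{\bar h+\Sigma},$$

$$\chi=e^{\Lambda w(q)\sin(q-p)},\qquad \zeta=e^{-\Lambda[1-w(q)]\sin(q-p)} .$$

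For large $n$ we have $U\ge0$ and $\mu>0$. On the tracks, $U'=-\mu$.

Let $\pi_1\propto e^{-U(q)}/\chi$ and $V=\chi\,\partial_p$. Since $\partial_p(\chi\pi_1)=0$, the operator $V$ is antisymmetric in $L^2(\pi_1)$. The generator of the unit is

$$
\mathcal L_1=V+\frac{V^2}{n\Sigma}+S,\qquad Sf=\frac1{\pi_1}\partial_q\Big(\pi_1\frac\zeta\mu\,\partial_qf\Big)+\frac1{n^2\pi_1}\partial_p\big(\pi_1\partial_pf\big). \tag{16}
$$

It is elliptic and has stationary density $\pi_1$. Its drift is $(\chi,\,-\zeta U'/\mu)+O(1/n)$. Its diffusion matrix is diagonal, with entries $\chi^2/(n\Sigma)+n^{-2}$ and $\zeta/\mu$. At fixed $\Lambda$, these coefficients and their derivatives are bounded uniformly in $n$.

Start the unit by choosing $\omega$ uniformly and placing $(p,q)$ within distance $1/n$ of $(q_\omega,q_\omega)$, with a smooth density of size $O(n^2)$. Mix this law with the uniform one, with weight $n^{-3}$, to make it strictly positive. The added part does not affect the limits below, because $U=O(n)$. Let $\rho_t$ be the density at time $t$, and put $\kappa_t=\rho_t/\pi_1$.

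*Reduction to the potential.* The maximum principle for the Fokker–Planck equation gives $\sup\rho_t=O(n^2)$ on $[0,T]$. In the other direction, the probability that $\rho_t(p_t,q_t)\le e^{-a}$ is at most $e^{-a}$ times the area of the torus. Both $\chi$ and the normalization constant of $\pi_1$ are bounded above and below independently of $n$. Hence

$$
\log\kappa_t(p_t,q_t)=U(q_t)+O(\log n) \tag{17}
$$

in $L^2$, uniformly on $[0,T]$.

*Weak-noise limit.* On track $\omega$, the limiting trajectory is $p=q=q_\omega+t$. Multiply the deviations from it by $\sqrt n$. The drift is uniformly Lipschitz and equals $(1,1)+O(1/n)$ along this trajectory, and the noise amplitude is $O(n^{-1/2})$. Gronwall's lemma therefore bounds the fourth moments of the rescaled deviations.

We next expand the coefficients to first order and apply Gronwall's lemma again, as in the standard small-noise expansion [16, Ch. 2]. The rescaled deviations converge in $L^2$, uniformly in time, to the solution of

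$$
\begin{aligned}
dP&=\Lambda w_t\,(Q-P)\,dt+\sqrt{2/\Sigma}\;dB,\\
dQ&=-\Lambda(1-w_t)(Q-P)\,dt+\sqrt{2/h_t}\;dB' .
\end{aligned} \tag{18}
$$

Here $P_0=Q_0=0$, $w_t=h_t/(h_t+\Sigma)$, and $B$, $B'$ and $\omega$ are independent. Expanding $U$ in Eq. (17), we find, in the same sense,

$$
\frac{\log\kappa_t(p_t,q_t)-nI_t}{\sqrt n}\;\longrightarrow\;-h_tQ_t+G_\omega(t). \tag{19}
$$

*Strong locking.* The mismatch $\Delta=Q-P$ has drift $-\Lambda\Delta$ and bounded noise, so $\langle\Delta_t^2\rangle=O(1/\Lambda)$. The locking forces cancel in the weighted phase $\Phi=wQ+(1-w)P$:

$$d\Phi=\dot w\,\Delta\,dt+w\sqrt{2/h}\;dB'+(1-w)\sqrt{2/\Sigma}\;dB .$$

The noise in this equation has variance rate

$$\frac{2w^2}{h}+\frac{2(1-w)^2}{\Sigma}=\frac{2}{h+\Sigma}.$$

Since $Q=\Phi+(1-w)\Delta$, it follows that $h_sh_t\langle Q_sQ_t\rangle=\mathcal K_\Sigma(s,t)+O(\Lambda^{-1/2})$, uniformly. The limit in Eq. (19) is therefore centered, and its covariance is that of Eq. (15) up to $O(\Lambda^{-1/2})$.

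If $\Sigma=0$, omit the coordinate $p$ and the terms containing $V$, and set $\chi=\zeta=1$. The unit is then reversible. The same argument applies with $dQ=\sqrt{2/h_t}\,dB'$.

### D. Sufficiency in Theorem 2: from relaxation to information

It remains to turn $\log\kappa_t$ into the pMI of a stationary system without increasing the cost. Fix $n$ and $\Lambda$. Take $M$ units $x=(x^1,\dots,x^M)$ with generator

$$
\mathcal L_M=\mathbf V+\frac{\mathbf V^2}{n\Sigma}+\sum_{j=1}^MS_j,\qquad \mathbf V=\sum_{j=1}^MV_j, \tag{20}
$$

where the subscript indicates the unit acted upon. This has the form of Eq. (1), with $\pi=\pi_1^{\otimes M}$ and $v=\mathbf V$.

The diffusion matrix is positive definite and satisfies $D\ge vv^{\mathsf T}/(n\Sigma)$. Evaluating this inequality on the vector $D^{-1}v$ gives $v\cdot D^{-1}v\le n\Sigma$. The total entropy production rate is thus at most $n\Sigma$, for every $M$. For $\Sigma=0$ we omit the terms containing $\mathbf V$, and the system is reversible.

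We choose the signal by the rule used in likelihood encoding [17]:

$$
\Pr(Z=j\mid x_0)=\frac{\kappa_0(x_0^j)}{M\bar\kappa},\qquad \bar\kappa=\frac1M\sum_{l=1}^M\kappa_0(x_0^l). \tag{21}
$$

By symmetry, $Z$ is uniform, and the law of the pMI can be computed conditionally on $Z=1$. Under this conditioning, the trajectory has density $\kappa_0(x_0^1)/\bar\kappa$ relative to its stationary law. Bayes' rule gives

$$i_t=\log\big\langle\kappa_0(x_0^1)/\bar\kappa\;\big|\;x_t\big\rangle_{\rm st},$$

where the conditional average is taken under the stationary law.

The function $\kappa_0$ lies between two positive constants that do not depend on $M$. Also $\bar\kappa\to1$ in $L^2$ as $M\to\infty$, because the units are independent under $\pi$. On functions of the first unit, $\mathcal L_M$ acts as $\mathcal L_1$, and its adjoint in $L^2(\pi)$ acts as the adjoint of $\mathcal L_1$. Hence $\langle\kappa_0(x_0^1)\mid x_t\rangle_{\rm st}=\kappa_t(x_t^1)$.

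Conditional expectation contracts $L^2$, so $i_t-\log\kappa_t(x_t^1)\to0$ in $L^2$, uniformly in $t$. All these variables are uniformly bounded, and the density of the trajectory converges to $\kappa_0(x_0^1)$. The mean and covariance of $i_t$ therefore converge uniformly to those of $\log\kappa_t(p_t,q_t)$ for a single unit started from $\rho_0$.

Taking $M\to\infty$, then $n\to\infty$, then $\Lambda\to\infty$, and extracting a diagonal sequence, completes the proof of Theorem 2. ∎

### E. Proof of Theorem 3

*Lower bound.* For $Z=x_0$ and $0<s<t$, the Markov property and data processing give

$$I_t-I_{t+\delta}=I(x_0;x_t\mid x_{t+\delta})\le I(x_s;x_t\mid x_{t+\delta})=I_{t-s}-I_{t-s+\delta}.$$

Thus $I_t$ is convex. Convergence of convex functions to a differentiable limit implies convergence of their derivatives, so $h^{(n)}_t/n\to h$ for every $t>0$. Equation (8) and Fatou's lemma give the lower bound in Eq. (12).

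*The model.* Let $y$ be a point of the hyperbolic space of dimension $m+1\ge3$ and curvature $-1$. Let $e$ be a unit tangent vector at $y$. The state is $x=(y,e)$. Complete $e$ to an orthonormal frame $(e,e_1,\dots,e_m)$. Let $X$ and $H_j$ generate parallel transport of the frame along $e$ and $e_j$, respectively, and let $R_j$ generate the rotation of $e$ toward $e_j$. Define

$$
\mathcal L=aX+\frac12X^2+\sum_{j=1}^mH_j^2+\frac1m\sum_{j=1}^mR_j^2,\qquad a=\frac{mc}{1-c^2},\qquad c=\sqrt{\frac{\Sigma}{\Sigma+2h}} . \tag{22}
$$

The sums do not depend on the choice of the $e_j$. Hence $\mathcal L$ is an elliptic operator on the unit tangent bundle, and it commutes with isometries. With respect to the Liouville measure, $aX$ is antisymmetric and the remaining terms are symmetric. On any compact quotient, the stationary measure is therefore uniform and the entropy production rate is $2a^2$.

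*The kernel is controlled by distance.* Let $p_t(x_0,x)$ be the transition density on the full space, and let $r$ be the distance from $y_0$ to $y$. In this step, constants may depend on $m$ and $c$.

We use the parabolic Harnack inequality [18]. For a positive solution of a smooth parabolic equation, it bounds the maximum on a compact set at time $t\ge1$ by a constant times the minimum on that set at time $t+1$. Apply it in each variable of $p_t$. Isometries act transitively on states, so the constant is uniform in position. We obtain

$$p_t(x_0,x)\le{\rm const}\cdot p_{t+2}(x_0',x')$$

whenever $x_0'$ is based at $y_0$ and $x'$ is based in the unit ball around $y$.

Average this inequality over $x_0'$ and $x'$. Averaging over the initial heading makes the law of the position isotropic about $y_0$, and the ball subtends a solid angle $O(e^{-mr})$. Hence $p_t(x_0,x)\le{\rm const}\cdot e^{-mr}$ for $t\ge1$.

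Conversely, $e^{-mr}(1+r)^{-2}$ is integrable over the state space. The probability that $p_t(x_0,x_t)\le e^{-s-mr_t}(1+r_t)^{-2}$ is therefore $O(e^{-s})$. Together, these bounds give

$$
\big\|\log p_t(x_0,x_t)+mr_t\big\|_{L^2}\le{\rm const}+2\,\big\|\log(1+r_t)\big\|_{L^2}. \tag{23}
$$

Now choose a direction at $y_0$ uniformly and independently of the trajectory. Let $\varphi$ be the angle between it and the direction of $y$. The associated Busemann function is $b(y)=\log(\cosh r-\sinh r\cos\varphi)$. It satisfies $|\nabla b|=1$ and $\nabla^2b=\mathrm{Id}-\nabla b\otimes\nabla b$. Moreover,

$$0\le r-b\le-\log\frac{1-\cos\varphi}{2},$$

so $r_t-b(y_t)$ is bounded in $L^2$. It remains to find the mean and variance of $b(y_t)$.

*Reduction to one dimension.* Put $\alpha=e\cdot\nabla b$ and $\alpha_j=e_j\cdot\nabla b$, so that $\sum_j\alpha_j^2=1-\alpha^2$. The formula for the Hessian gives

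$$Xb=\alpha,\qquad X\alpha=1-\alpha^2,$$

$$H_jb=\alpha_j,\qquad H_j\alpha=-\alpha\alpha_j,\qquad H_j\alpha_j=1-\alpha_j^2,$$

$$R_jb=0,\qquad R_j\alpha=\alpha_j,\qquad R_j\alpha_j=-\alpha .$$

It follows that $\mathcal Lb=a\alpha+m-(1-\alpha^2)/2$. On functions of $\alpha$, the generator acts as $\mathcal Lf=\gamma f''+\beta f'$, with

$$
\gamma=(1-\alpha^2)\Big(\frac{1+\alpha^2}{2}+\frac1m\Big),\qquad \beta=\frac{m\,(c-\alpha)(1+c\alpha)}{1-c^2}-\alpha^3 . \tag{24}
$$

The stationary density $\varpi$ of this one-dimensional diffusion solves $(\gamma\varpi)'=\beta\varpi$. Near $\alpha=\pm1$, the product $\gamma\varpi$ vanishes as $(1\mp\alpha)^{m/2}$. Since $m\ge2$, the endpoints are inaccessible and $\alpha_t$ is ergodic. The identity $\int\varpi\,\mathcal L(\alpha-c)^2\,d\alpha=0$ gives

$$\int(\alpha-c)^2\,\varpi\,d\alpha=O(1/m),$$

so $\varpi$ concentrates at $c$ as $m\to\infty$.

*An exact martingale.* Let $f$ be a function of $\alpha$ with $f'=1/(1+c\alpha)$. From Eq. (24),

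$$
\mathcal Lf=\frac{m(c-\alpha)}{1-c^2}+E_1(\alpha),\qquad \mathcal L(b+cf)=\frac{m}{1-c^2}+E_2(\alpha), \tag{25}
$$

where $E_1$, $E_2$ and their derivatives are bounded uniformly in $m$. Let $\bar E_2$ be the mean of $E_2$ under $\varpi$. We solve $\mathcal L\psi=\bar E_2-E_2$ by setting

$$\gamma\varpi\,\psi'=\int_{-1}^{\alpha}(\bar E_2-E_2)\,\varpi\,d\alpha' .$$

For large $m$ we have $(\mathcal Lf)'\le-m/2$. There is thus a constant $A$, independent of $m$, such that both functions $(A/m)\mathcal Lf\pm(E_2-\bar E_2)$ are decreasing. They have zero mean under $\varpi$, so their integrals against $\varpi$ from $-1$ to $\alpha$ are nonnegative. Since $\int_{-1}^\alpha\varpi\,\mathcal Lf=\gamma\varpi f'$, this yields $|\psi'|\le Af'/m$.

The function $\Psi=b+cf+\psi$ differs from $b$ by a bounded amount. It satisfies $\mathcal L\Psi=\ell_m$, where $\ell_m=m/(1-c^2)+\bar E_2$ is constant. Hence $\Psi(x_t)-\ell_mt$ is a martingale. Writing $g=cf'+\psi'$, its quadratic variation grows at rate $2\Gamma(\alpha_t)$, where

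$$
\Gamma=\frac12\big[\alpha+(1-\alpha^2)g\big]^2+(1-\alpha^2)(1-\alpha g)^2+\frac{(1-\alpha^2)\,g^2}{m}. \tag{26}
$$

Let $\bar\Gamma_m$ be the mean of $\Gamma$ under $\varpi$. As $m\to\infty$, $g$ converges uniformly to $c/(1+c\alpha)$, and $\varpi$ concentrates at $c$. Therefore

$$\bar\Gamma_m\longrightarrow\frac{2c^2}{(1+c^2)^2}+\frac{1-c^2}{(1+c^2)^2}=\frac1{1+c^2}.$$

The martingale also shows that $\|r_t\|_{L^2}=O(t)$, so the error in Eq. (23) is $O(\log t)$. By ergodicity of $\alpha_t$, as $t\to\infty$ at fixed $m$,

$$
\langle\log p_t\rangle=-m\ell_m\,t+O(\log t),\qquad \operatorname{Var}(\log p_t)=2m^2\bar\Gamma_m\,t+o(t), \tag{27}
$$

where $p_t$ is evaluated at $(x_0,x_t)$.

*Compact quotients.* Compact hyperbolic manifolds exist in every dimension [19], and their fundamental groups are residually finite [20]. We may therefore choose such a group $\mathcal G_1$ and nested normal subgroups $\mathcal G_k$ of finite index with trivial intersection. On the quotient by $\mathcal G_k$, of volume $\mathrm{Vol}_k$, the predictability is

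$$i_t=\log\mathrm{Vol}_k+\log\sum_{\mathsf g\in\mathcal G_k}p_t(x_0,\mathsf g\,x_t).$$

By normality, we may compute its law with $x_0$ uniform in one fixed fundamental domain of $\mathcal G_1$. As $k\to\infty$, the sum decreases to $p_t(x_0,x_t)$. It is bounded by the maximum of the kernel on the first quotient. Dominated convergence gives $i_t-\log\mathrm{Vol}_k\to\log p_t(x_0,x_t)$ in $L^2$, for each fixed $t\ge1$.

Finally, speed up the dynamics by a factor $\lambda$, and set $n=\lambda m\ell_m/h$. Take $k\to\infty$, then $\lambda\to\infty$, then $m\to\infty$. Equation (27) and the choice of $c$ in Eq. (22) give

$$\frac{I^{(n)}_s-I^{(n)}_t}{n}\to h\,(t-s),\qquad \frac{\Sigma^{(n)}}{n}\to\frac{2c^2h}{1-c^2}=\Sigma,\qquad \frac{\mathcal F^{(n)}_\tau}{n}\to2h\tau\,\frac{1-c^2}{1+c^2}=\frac{2h^2\tau}{h+\Sigma}.$$

A diagonal sequence achieves these limits for the given $\tau$ and all rational $s,t>0$. Monotonicity of $I^{(n)}$ extends the first limit to all $s,t>0$. If $\Sigma=0$, then $a=0$ and every system in the sequence is at equilibrium. ∎
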